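# A One-Step Proof of the Risk Bounds for Logistic Group Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the prediction accuracy guarantees of Lozano, Świrszcz and Abe for Logistic Group Orthogonal Matching Pursuit (Logit-GOMP): a $1/k$ bound on the excess empirical risk after $k$ iterations, and an exponential bound under strong convexity. Existing proofs estimate the progress of every iteration and then solve a recurrence. We derive both theorems, with their full constants, by evaluating the risk along one direction in the first selected group and counting dimensions. The argument is self-contained and rests on the within-group orthonormality that the algorithm requires of its input. We also show that the accompanying variable selection theorem needs a change of quantifiers to be correct.

## 1 Introduction

Predictors in a classification problem often come in groups, and a model that uses few groups is easier to estimate and to interpret. Such a model can be found by penalization, as in the Logistic Group Lasso [8], or greedily. Logit-GOMP [7] takes the second route: it adds the group most correlated with the current residual and refits the model. Its main guarantee, Theorem 1 of [7], bounds the number of iterations needed to match the risk of an arbitrary coefficient vector up to $\epsilon$. Theorem 2 of [7] improves the dependence on $\epsilon$ under strong convexity.

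The proofs in [7] adapt those of Shalev-Shwartz, Srebro and Zhang [10]. They average over the groups not yet selected, optimize a step size, and solve the resulting recurrences, importing two lemmas from [10]. Temlyakov [11, Lemma 2.3] gives a more direct progress estimate for general dictionaries, and this is the earlier argument closest to ours. Related rates have been obtained through atomic norms [5, 6], in the study of weak submodularity [2], and for group selection with general smooth objectives [1]. All of these analyses control an arbitrary iteration and then accumulate the gains.

We show that the theorems of [7] need neither stage. The groups are orthonormal and the risk is an average over $n$ observations, so the first iteration already has excess risk of order $1/n$. A run has at most $n$ iterations, so $1/n$ may be replaced by $1/k$. This gives one inequality with a free parameter, and the two theorems correspond to two values of that parameter.

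Both ingredients are classical. Our test direction is the Frank–Wolfe direction [3, 4] for a group-norm ball, and the dimension count is the usual finite termination argument for orthogonal matching pursuit [9]. Our contribution is the observation, which we have not seen elsewhere, that together they replace the whole iterative analysis.

## 2 Group Orthogonal Matching Pursuit in Logistic Regression

### 2.1 Model Formulation

Let $\mathbf X\in\mathbf R^{n\times p}$ have rows $\mathbf x_i^T$, and let $\mathbf y\in\{0,1\}^n$. The indices $1,\dots,p$ are partitioned into groups, and an intercept, if present, is one of the groups. We write $\mathbf X_G$ and $\beta_G$ for the columns and coordinates in a group $G$. The empirical risk is

$$Q(\beta)=\frac1n\sum_{i=1}^n\left[\log\left(1+e^{\mathbf x_i^T\beta}\right)-y_i\,\mathbf x_i^T\beta\right].$$

Its gradient is $\frac1n\mathbf X^T(\sigma(\mathbf X\beta)-\mathbf y)$, where $\sigma(z)=e^z/(1+e^z)$ acts coordinatewise.

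### 2.2 Logit-GOMP

Figure 1 restates the procedure of [7].

> **Input:** $\mathbf X$ with $\mathbf X_G^T\mathbf X_G=I$ for every group $G$, the response $\mathbf y$, and a tolerance $\tau>0$.
>
> Start with no selected groups and $\beta^{(0)}=\mathbf 0$. For $j=1,2,\dots$:
>
> 1. Compute $\mathbf r^{(j)}=\sigma(\mathbf X\beta^{(j-1)})-\mathbf y$.
> 2. Find a group $G$ maximizing $\|\mathbf X_G^T\mathbf r^{(j)}\|_2$. Stop if the maximum is at most $\tau$.
> 3. Select $G$, and let $\beta^{(j)}$ minimize $Q$ over vectors supported on the groups selected so far.

*Figure 1: Logit-GOMP.*

As in [7], a statement about $\beta^{(k)}$ presupposes that $k$ iterations have been completed. In particular, the minimizers in step 3 exist. Ties may be broken arbitrarily.

## 3 Theoretical Analysis

Section 3.1 contains the entire proof of the two risk bounds. Sections 3.2 and 3.3 are independent complements.

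### 3.1 Prediction Accuracy

Fix any $\bar\beta\in\mathbf R^p$, supported on a collection $\bar{\mathcal G}$ of $s$ groups. Put

$$A=\sum_{G\in\bar{\mathcal G}}\|\bar\beta_G\|_2,\qquad B=s\sum_{G\in\bar{\mathcal G}}\|\bar\beta_G\|_1^2,\qquad m=\max_{G\in\bar{\mathcal G}}\|\bar\beta_G\|_0 .$$

The Cauchy–Schwarz inequality and $\|\cdot\|_2\le\|\cdot\|_1$ give

$$A^2\le s\|\bar\beta\|_2^2\le B.\tag{1}$$

Write $\delta_k=Q(\beta^{(k)})-Q(\bar\beta)$, so that $\delta_0=\log2-Q(\bar\beta)$. Refitting makes $\delta_k$ nonincreasing.

**Theorem 1.** *For $k\ge1$ we have $\delta_k\le A^2/(8k)$. In particular, for every $\epsilon>0$,*

$$k\ge\frac{B}{2\epsilon}\quad\Longrightarrow\quad\delta_k\le\epsilon .$$

The second theorem involves the following inequality, with a constant $\rho>0$:

$$Q(v)-Q(w)-\langle\nabla Q(w),v-w\rangle\ge\frac\rho2\|v-w\|_2^2.\tag{2}$$

Assumption A1 of [7] requires (2) for all $v,w$ jointly supported on at most $k+s$ groups. We need only one instance of it.

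**Assumption A0:** *Inequality (2) holds for $w=\mathbf 0$ and $v=\bar\beta$.*

The weakening matters. Since $Q$ grows at most linearly, (2) cannot hold on a whole nonzero subspace, whereas A0 holds for some $\rho>0$ whenever $\mathbf X\bar\beta\ne\mathbf 0$.

**Theorem 2.** *Suppose that A0 holds and $\delta_0>0$. Then $\delta_k\le\delta_0e^{-4\rho k/s}$. In particular, for every $\epsilon>0$,*

$$k\ge\frac{sm}{4\rho}\log\frac{\log2-Q(\bar\beta)}{\epsilon}\quad\Longrightarrow\quad\delta_k\le\epsilon .$$

The two displayed implications are Theorems 1 and 2 of [7]. The condition $\delta_0>0$ only ensures that the logarithm is defined. If it fails, then $\delta_k\le0$ for every $k$.

**Proofs of Theorem 1 and Theorem 2.** Let $c=-\nabla Q(\mathbf 0)=\frac1n\mathbf X^T(\mathbf y-\frac12\mathbf 1)$. From $1+e^z=2e^{z/2}\cosh(z/2)$ and $1\le\cosh(z/2)\le e^{z^2/8}$ we obtain

$$Q(\beta)=\log2-\langle c,\beta\rangle+R(\beta),\qquad 0\le R(\beta)\le\frac{\|\mathbf X\beta\|_2^2}{8n},\tag{3}$$

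where $R(\beta)=\frac1n\sum_i\log\cosh(\mathbf x_i^T\beta/2)$.

**Lemma 1.** *For $k\ge1$ and $t\ge0$,*

$$\delta_k\le(1-t)\,\delta_0-tR(\bar\beta)+\frac{t^2A^2}{8k}.$$

*Proof.* Each residual $\mathbf r^{(j)}$, $j\le k$, is orthogonal to the previously selected columns, by optimality of $\beta^{(j-1)}$. It is not orthogonal to the newly selected group. Every iteration therefore enlarges the span of the selected columns in $\mathbf R^n$, and so $k\le n$.

The first selected group $G$ maximizes $\|c_G\|_2$, and $c_G\neq\mathbf 0$. Let $u$ equal $A\,c_G/\|c_G\|_2$ on $G$ and zero elsewhere. Then $\|\mathbf Xu\|_2=A$, and

$$\langle c,u\rangle=A\|c_G\|_2\ge\sum_{H\in\bar{\mathcal G}}\|c_H\|_2\|\bar\beta_H\|_2\ge\langle c,\bar\beta\rangle=\delta_0+R(\bar\beta).$$

Since $tu$ is feasible in the $k$th refit, (3) yields

$$Q(\beta^{(k)})\le Q(tu)\le\log2-t\left(\delta_0+R(\bar\beta)\right)+\frac{t^2A^2}{8n}.$$

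Subtract $Q(\bar\beta)$ and use $k\le n$. □

For Theorem 1, take $t=1$. This gives $\delta_k\le A^2/(8k)$, which by (1) is at most $\epsilon/4$ when $k\ge B/(2\epsilon)$. If $k=0$, that hypothesis forces $\bar\beta=\mathbf 0$, so $\delta_0=0$.

For Theorem 2, take $t=4\rho k/s$. By A0 and (1), $R(\bar\beta)\ge\rho A^2/(2s)=tA^2/(8k)$. Hence

$$\delta_k\le(1-t)\,\delta_0\le e^{-t}\delta_0,$$

which also holds trivially for $k=0$. As $\delta_0>0$, we have $\bar\beta\ne\mathbf 0$ and $m\ge1$. The hypothesis on $k$ then gives $t\ge t/m\ge\log(\delta_0/\epsilon)$, so $\delta_k\le\epsilon$. □

### 3.2 Prediction Accuracy without Orthonormalization

For groups that are not orthonormal, [7] proposes ranking them by $\|P_G\mathbf r^{(j)}\|_2$, where $P_G$ is the orthogonal projection onto the column space of $\mathbf X_G$. This amounts to running Figure 1 after a change of basis in each group, and Section 3.1 applies in the new coordinates.

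One may also want the bounds in the original coordinates, for instance with standardized features or with entries in $[-1,1]$. Columns can then have length $\sqrt n$, and one iteration no longer suffices. We cover this case for completeness. The argument is the classical recursive one (compare [4, 10, 11]), and we claim no new idea in it.

**Proposition 1.** *Suppose that every column of $\mathbf X$ has length at most $\sqrt n$, and that step 2 uses $\|P_G\mathbf r^{(j)}\|_2$. Then $\delta_k\le B/(2(k+1))$ for $k\ge1$. If moreover $\delta_0>0$ and (2) holds for $v=\bar\beta$ and $w=\beta^{(0)},\dots,\beta^{(k-1)}$, then $\delta_k\le\delta_0e^{-4\rho k/(sm)}$.*

These bounds give the same two implications as before, the second under A1.

*Proof.* Let $G$ be selected at iteration $j$, and write $\beta=\beta^{(j-1)}$ and $\mathbf r=\mathbf r^{(j)}$. Let $N$ consist of the groups of $\bar{\mathcal G}$ not selected before iteration $j$, and put $b=\sum_{H\in N}\|\bar\beta_H\|_1$. By Cauchy–Schwarz, $b^2\le B$ and $b^2\le sm\|\bar\beta-\beta\|_2^2$.

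Choose $u$ supported on $G$ with $\mathbf Xu=-\sqrt n\,b\,P_G\mathbf r/\|P_G\mathbf r\|_2$. We have $\|\mathbf X_H\bar\beta_H\|_2\le\sqrt n\|\bar\beta_H\|_1$, and $\mathbf r$ is orthogonal to the previously selected columns. The choice of $G$ therefore gives

$$\langle\mathbf r,\mathbf Xu\rangle=-\sqrt n\,b\,\|P_G\mathbf r\|_2\le\sum_{H\in N}\langle P_H\mathbf r,\mathbf X_H\bar\beta_H\rangle=\langle\mathbf r,\mathbf X(\bar\beta-\beta)\rangle .$$

The vector $\beta+tu$ is feasible in the $j$th refit, and $\sigma'\le1/4$. By Taylor's theorem, for $t\ge0$,

$$\delta_j\le\delta_{j-1}+t\langle\nabla Q(\beta),\bar\beta-\beta\rangle+\frac{t^2b^2}{8}.\tag{4}$$

By convexity, the inner product is at most $-\delta_{j-1}$. Taking $t=2/(j+1)$ gives

$$j(j+1)\delta_j\le(j-1)j\,\delta_{j-1}+B/2,$$

and summing over $j\le k$ proves the first claim.

Under (2), the inner product in (4) is at most $-\delta_{j-1}-\rho b^2/(2sm)$. Taking $t=4\rho/(sm)$ gives $\delta_j\le(1-t)\delta_{j-1}$. If $\delta_k\le0$, the second claim is immediate. Otherwise $\delta_0,\dots,\delta_k$ are all positive, so $\delta_j\le e^{-t}\delta_{j-1}$ for each $j\le k$, and the claim follows. □

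### 3.3 Variable Selection Accuracy

The remaining theorem of [7] is false as printed. Call a group *good* if it belongs to the true model, and *bad* otherwise. Let $\Theta(\mathbf y)$ be the set of unit vectors with the same coordinate signs as $\mathbf y-\frac12\mathbf 1$. Theorem 3 of [7] asserts that no bad group is selected if

$$\sup_{G\text{ bad},\ z\in\Theta(\mathbf y)}\|\mathbf X_G^Tz\|_2<\sup_{G\text{ good},\ z\in\Theta(\mathbf y)}\|\mathbf X_G^Tz\|_2.\tag{5}$$

**Proposition 2.** *Condition (5) does not prevent the selection of a bad group. The following pointwise condition does:*

$$\max_{G\text{ bad}}\|\mathbf X_G^Tz\|_2<\max_{G\text{ good}}\|\mathbf X_G^Tz\|_2\quad\text{for every }z\in\Theta(\mathbf y).\tag{6}$$

*Proof.* Take $\mathbf y=(1,1,0,0)^T$ and two singleton groups with the unit columns

$$\mathbf f_1=\tfrac1{11}(10,4,-2,-1)^T,\qquad\mathbf f_2=\tfrac17(4,4,-4,1)^T.$$

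Let the true coefficient vector be $(1,0)^T$, under which $\mathbf y$ is the most likely response. Since $\mathbf f_1\in\Theta(\mathbf y)$, the right side of (5) equals $1$. For $z\in\Theta(\mathbf y)$,

$$|\mathbf f_2^Tz|=\tfrac17\bigl|\,4(|z_1|+|z_2|+|z_3|)-|z_4|\,\bigr|\le\tfrac{\sqrt{48}}7<1,$$

so (5) holds. However, $|\mathbf f_1^T\mathbf r^{(1)}|=17/22<11/14=|\mathbf f_2^T\mathbf r^{(1)}|$. For any $\tau<11/14$, the first selected group is therefore bad.

For the second claim, $0<\sigma<1$ implies that $-\mathbf r^{(j)}/\|\mathbf r^{(j)}\|_2\in\Theta(\mathbf y)$ at every iteration. By (6), every maximizer in step 2 is good. □

Condition (6) is the one actually used in the proof in [7], and the last paragraph above is that proof. The example also refutes Corollary 1 of [7] as printed, since the set used there is $\Theta(\mathbf y)\cup-\Theta(\mathbf y)$ in this case.

## 4 Concluding Remarks and Perspectives

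Both prediction accuracy theorems of [7] follow from one test direction and the inequality $k\le n$. The proof also clarifies their content: with orthonormal groups, the accuracy they promise after $k$ iterations is already attained after the first. Measuring the benefit of later iterations still calls for an argument like that of Section 3.2.

Apart from its differentiability, the logistic loss entered Section 3.1 only through (3). The same proof therefore applies, with adjusted constants, to any generalized linear model whose loss is convex with bounded second derivative.
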